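\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{Decentralized Voltage Control without Delay Bounds or Tuning in Linearized Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Volt/Var controllers are known to tolerate delays and unequal update rates, provided that both are bounded and the stepsize is matched to the timing and to the network. We show that neither the bounds nor the matching is needed if each bus meters its own reactive power and waits until its last command appears in the readings. Without this check, integral control can diverge on a single bus. With it, a local law with arbitrary positive parameters converges to the equilibrium of any prescribed nonincreasing Volt/Var curves, on every linearized radial network with fixed loads, under arbitrary finite delays and update intervals. The law uses no communication and no clock, and it tolerates square-summable measurement errors. With exact measurements, a constant stepsize that does not depend on the timing also works. Such a stepsize must be exponentially small in the worst case: for set-point control of $n$-bus feeders whose reactances lie between $1/2$ and $3$, the threshold is between $2^{-O(n\log n)}$ and $2^{-\Omega(n)}$.
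\end{abstract}

\section{Introduction}

A distribution feeder has to keep the voltage of every bus close to its nominal value. Inverters can help by adjusting their reactive power. In most feeders they must do so from local measurements, because there is no network over which to coordinate them. The devices run at different rates, and their measurements and commands are delayed by amounts that are seldom known.

Qu, Li and Dahleh \cite{QLD} proved that two local integral controllers tolerate such conditions in the linearized branch flow model. Their Algorithm~1 brings the voltages into an acceptable range, and their Algorithm~2 also minimizes a quadratic cost. They assume that every bus updates at least once in $T_a$ steps and that no delay exceeds $T_d$. The two stepsizes must satisfy, respectively,
\begin{equation}\label{eq:old}
\epsilon<\frac{2}{\sigma_{\max}(X)+2\|X\|_FT_d},\qquad
\epsilon<\frac{1}{\sigma_{\max}(X)+2\|X\|_F(2T_d+T_a)},
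\end{equation}
where $X$ is the reactance matrix. To set up one device, one therefore needs a norm of the whole network and the worst timing of all other devices. As $T_d$ grows, the guarantee disappears. The classical theory of asynchronous iterations suggests that this is unavoidable, since it requires diagonal dominance to handle unbounded delays, and feeders generally lack it.

This paper shows that one more local measurement removes these requirements. Let the meter of each bus report the bus's own reactive power together with its voltage, and let the bus ignore all reports until one shows that its last command has taken effect. We call this \emph{confirmation}. It tells a bus nothing about the age of a reading. Between a reading and the resulting action, the other buses may still act any number of times. We prove the following for the linearized model with fixed loads.
\begin{enumerate}
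\item Without confirmation, unbounded delays destabilize every integrating controller that acts on the sequence of voltage reports alone (Proposition~\ref{prop:imp}).
\item With confirmation, exact readings and no capacity limits, a relay rule reaches the acceptable range in finitely many moves. The moves must be small compared with the range, but the condition does not involve the timing (Theorem~\ref{thm:range}).
\item Our main result is Theorem~\ref{thm:main}. With confirmation and square-summable measurement errors, a self-tuning law converges to the equilibrium of any nonincreasing Volt/Var curves. This holds for every network, every choice of its parameters, and every schedule in which all buses keep operating. The optimum of Algorithm~2 in \cite{QLD} is a special case.
\item With confirmation and exact readings, a constant stepsize that depends only on $n$ and the extreme eigenvalues of $X$ gives linear convergence per round of updates (Theorem~\ref{thm:const}). It is exponentially small in the number $n$ of buses. An exponential is necessary, even on radial feeders with comparable reactances (Theorem~\ref{thm:lower}).
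\end{enumerate}
The last item explains why the law in the third adapts its stepsize. A stepsize fixed in advance has to pay for the worst schedule.

\subsection{Related Work}

The equilibria of local Volt/Var curves were identified as minimizers of a convex function in \cite{FCL,ZFLCL}; see also \cite{ZL}. Asynchronous local updates with bounded gaps and up-to-date measurements are analyzed in \cite{LSZ}. The controller of \cite{MQL} uses messages, and its stepsize depends on a bound on their delay. Local learning of control gains is studied in \cite{DC}. Under capacity limits, a large class of local controllers can miss a feasible voltage profile \cite{BCCZ}, which communication repairs \cite{QL}. We do not address that issue. Our curves may contain capacity limits, but then their equilibrium need not lie in the acceptable range.

In the totally asynchronous model of \cite{CM,BT}, the iteration with matrix $I-\epsilon X$ converges for all delays if and only if the entrywise absolute value $|I-\epsilon X|$ has spectral radius below one. On a path of three identical lines, $X_{ij}=\min(i,j)$ and the entries of $|I-\epsilon X|$ sum to at least $3+2\epsilon$, so this test fails for every $\epsilon>0$. That model lets a processor combine its own current value with old values of the others. A confirmed voltage reading instead reflects the injections of all buses at one instant, and our results rest on this difference.

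Unbounded delays in coordinate methods have been handled by delay-dependent stepsizes or by assumptions on the delay distribution \cite{HY,SHY}. The method of \cite{WLMJ} has delay-free parameters, but it needs a master node and random coordinates that are independent of the delays. For asynchronous stochastic gradient descent, where a worker returns a gradient estimate for the whole variable, delay bounds can be replaced by the number of workers \cite{MBEW,ASGD}. We share with that work the observation that each agent has only one job outstanding. To our knowledge, convergence without delay bounds, delay measurements or diagonal dominance has not been shown for agents that each own one coordinate and see only their own partial derivative.

The closest mathematical antecedent is due to Kirchheim, Kopeck\'a and M\"uller \cite{KKM1,KKM2}. For products of orthogonal projections onto finitely many subspaces of a Euclidean space, they bound the squared displacement by a constant times the lost energy, however long the product is. Lemma~\ref{lem:disp} is an inequality of this type for nonlinear and nonsmooth problems. Its proof is different, and its constant is explicit but, unlike theirs, depends on the conditioning. Our stepsize recursion is a clipped, per-bus form of WNGrad \cite{WWB}.

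Section~\ref{sec:model} sets up the model, and Section~\ref{sec:imp} shows why confirmation is introduced. Sections~\ref{sec:range} and~\ref{sec:opt} present the two algorithms. Section~\ref{sec:case} constructs the worst-case feeder, and Section~\ref{sec:concl} concludes.

\section{Preliminaries: Network Model and Problem Formulation}\label{sec:model}

\subsection{Linearized power flow}

The network is a tree on buses $0,1,\dots,n$, rooted at the substation $0$. Each line $e$ has a \emph{weight} $x_e>0$, equal to twice its reactance. Let $q$ be the controlled reactive injections and $v$ the squared voltage magnitudes. The linearized branch flow model \cite{BW,QLD} is
\begin{equation}\label{eq:plant}
v(t)=Xq(t)+v^{par},\qquad X_{ij}=\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e,\qquad t=0,1,\dots,
\end{equation}
where $\mathcal P_i$ is the path from $0$ to $i$, and the constant vector $v^{par}$ describes the loads. The one-step lag in \cite{QLD} is counted here as part of the delay.

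The matrix $X$ is symmetric and positive definite, with nonnegative entries. Its inverse is the Laplacian of the tree with conductances $1/x_e$, with the row and column of the substation removed \cite{FCL,QL}. We write $L=\sigma_{\max}(X)$, $\mu=\sigma_{\min}(X)$ and $\kappa=L/\mu$. Note that
\[
v=\nabla f(q),\qquad f(q)=\tfrac12q^TXq+q^Tv^{par}.
\]

\subsection{Volt/Var curves}

A \emph{Volt/Var curve} for bus $i$ is a set $\{(q_i,v_i):-v_i\in\partial h_i(q_i)\}$, where $h_i:\R\to\R\cup\{+\infty\}$ is closed, proper and convex. These are the complete nonincreasing curves in the plane, with horizontal and vertical pieces allowed. All buses lie on their curves at exactly one point, the minimizer $q^*$ of
\begin{equation}\label{eq:F}
F(q)=f(q)+\sum_{i=1}^nh_i(q_i).
\end{equation}
A linear $h_i$ prescribes a voltage set-point. A droop curve of any slope, with a deadband and capacity limits, corresponds to a piecewise quadratic $h_i$ with bounded domain. For an acceptable range $[\underline v,\bar v]$, the choice
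\begin{equation}\label{eq:band}
h_i(q_i)=\bar v_i[-q_i]^+-\underline v_i[q_i]^+
\end{equation}
requires $v_i\in[\underline v_i,\bar v_i]$, with $v_i=\underline v_i$ if $q_i>0$ and $v_i=\bar v_i$ if $q_i<0$. These are the optimality conditions of $\min\{\frac12q^TXq:\underline v\le v\le\bar v\}$, the problem solved by Algorithm~2 of \cite{QLD}.

The following variant of the reverse engineering in \cite{FCL} shows how general such targets are.

\begin{lemma}\label{lem:curves}
Give each bus a time-invariant controller, with any internal state, that reads only $v_i$. Suppose that for every radial network and every $v^{par}$, the delay-free closed loop has an equilibrium and all its equilibria have the same injection $q$. Then there are closed proper convex functions $h_i$, independent of the network, such that this $q$ always minimizes \eqref{eq:F}.
\end{lemma}
\begin{proof}
Let $C_i$ consist of the pairs $(q_i,v_i)$ such that controller $i$ has a state that outputs $q_i$ and is stationary under the reading $v_i$. The equilibrium injections are those with $(q_i,v_i)\in C_i$ for all $i$. If every bus is joined directly to the substation, then $X$ is an arbitrary positive diagonal matrix. Hence every line of positive slope meets $C_i$ exactly once. The relation $q_i\mapsto-v_i$ is therefore monotone, and its sum with the identity is onto. It is maximal by Minty's theorem \cite{BC}, and a maximal monotone relation on $\R$ is the subdifferential of a closed proper convex function \cite[Sec.~24]{Rock}.
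\end{proof}

\subsection{Problem formulation}

Each bus has a meter, a controller and an actuator. The meter takes samples at arbitrary distinct times. Its reports reach the controller in order, after arbitrary finite delays. Some may be lost, but infinitely many arrive. A command takes effect in a single step, after an arbitrary finite delay, and later than the samples on which it is based. No delay or update interval is assumed to be bounded, and the controllers have no clocks.

We want local controllers that bring $v(t)$ into $[\underline v,\bar v]$, or $q(t)$ to $q^*$, for every such timing.

\section{Integral control using only delayed voltages: Impossibility result}\label{sec:imp}

Consider a controller whose commands are determined by the sequence of voltage reports. Call it \emph{integrating} if, after any finite history, a report frozen at a value below $\underline v$ drives the command to $+\infty$, and one frozen above $\bar v$ drives it to $-\infty$. Both algorithms of \cite{QLD} are integrating, and they remain so with any nonsummable sequence of stepsizes.

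\begin{proposition}\label{prop:imp}
Let $n=1$ and $v(0)\notin[\underline v,\bar v]$. For every integrating controller there is a timing, with all delays finite, under which $v(t)$ is unbounded.
\end{proposition}
\begin{proof}
Suppose that nothing is pending and $v<\underline v$, and let $k\ge1$. Some number $N$ of further reports equal to $v$ makes the command so large that the resulting voltage exceeds $\bar v+k$. Let the meter take $N$ samples before any of them is delivered. Then deliver them and let the commands take effect, taking no other sample meanwhile. The case $v>\bar v$ is symmetric. Repeat for $k=1,2,\dots$.
\end{proof}

The controller fails because it corrects the same error many times. From now on the meter reports the pair $(v_i,q_i)$, and the controller discards every report whose $q_i$ differs from its last command. Reports arrive in order, so an accepted sample was taken no earlier than the time at which that command took effect. A command that changes nothing may be regarded as taking effect one step after the last sample it used. The closed loop then has the following form, which also allows a controller to average several accepted samples.

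\begin{assumption}\label{as:ops}
Each bus $i$ performs an infinite sequence of \emph{operations}, with integer times $0\le s^1<t^1\le s^2<t^2\le\cdots$ that depend on $i$. An operation $o$ with times $s_o<t_o$ uses a reading $y_o=\tilde v_o+w_o$. Here $\tilde v_o$ is one of the values $v_i(\tau)$, $s_o\le\tau<t_o$, or an average of them, and $w_o$ is a measurement error. The operation makes a move $\alpha_o=q_i(t_o)-q_i(t_o-1)$, and $q_i$ changes at no other times.
\end{assumption}

We call the collection of these times a \emph{schedule}, and $(s_o,t_o]$ the \emph{window} of $o$. The windows of one bus are disjoint. Readings are \emph{exact} if all $w_o=0$. The effect of the delay on operation $o$ is
\[
e_o=v_i(t_o)-\tilde v_o .
\]

\section{A delay-independent algorithm to reach the acceptable range}\label{sec:range}

We begin with the easier objective, which shows how the disjointness of windows is used. As in \cite{QLD}, there are no capacity limits in this section.

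\subsection{Algorithm A}

Bus $i$ has a move size $\eta_i>0$. It sets $\alpha_o=\eta_i$ if $y_o<\underline v_i$, sets $\alpha_o=-\eta_i$ if $y_o>\bar v_i$, and sets $\alpha_o=0$ otherwise. Let $M=(\bar v-\underline v)/2$ and $v^c=(\bar v+\underline v)/2$. We use the potential $\psi(q)=\frac12(v-v^c)^TX^{-1}(v-v^c)$ of \cite{QLD}, whose gradient is $v-v^c$.

\begin{theorem}\label{thm:range}
Suppose that Assumption~\ref{as:ops} holds with exact readings, and that $(X\eta)_i<M_i$ for all $i$. Under Algorithm~A, the numbers $N_i$ of nonzero moves satisfy
\[
\sum_i\big(M_i-(X\eta)_i\big)\eta_iN_i\le\psi(q(0)).
\]
After the last such move, $v(t)\in[\underline v,\bar v]$.
\end{theorem}

\subsection{Proof of the convergence}

\begin{proof}
Count only the operations completed by a fixed time. By convexity, $\psi(q(t))-\psi(q(t-1))$ is at most the sum of $\alpha_o(v_i(t)-v_i^c)$ over the operations with $t_o=t$. For a nonzero move of bus $i$, this term is at most $-M_i\eta_i+\eta_i|e_o|$. Each move of bus $j$ in the window of $o$ contributes at most $X_{ij}\eta_j$ to $|e_o|$, and it lies in at most one window of bus $i$. Hence
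\[
0\le\psi(q(0))-\sum_iM_i\eta_iN_i+\sum_i\eta_i\sum_jX_{ij}\eta_jN_j .
\]
The bound follows from the symmetry of $X$. After the last nonzero move, every bus eventually reads the final voltage and does not move, so that voltage is acceptable.
\end{proof}

\section{A tuning-free algorithm to reach the optimal point}\label{sec:opt}

Algorithm~A pays for its delay errors with the width of the range. An algorithm that must converge to the single point $q^*$ has no such margin.

\subsection{Algorithm B}

Bus $i$ chooses any $q_i(0)\in\dom h_i$, any move limit $\eta_i>0$, and any initial value $\epsilon_i^0>0$ of its stepsize $\epsilon_i$. In an operation with reading $y$, it computes
\begin{subequations}\label{eq:alg}
\begin{align}
p&=\arg\min_x\Big\{h_i(x)+yx+\frac{(x-q_i)^2}{2\epsilon_i}\Big\},\label{eq:prox}\\
\alpha&=\max\{-\eta_i,\min\{\eta_i,\,p-q_i\}\},\\
q_i&\leftarrow q_i+\alpha,\qquad
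\epsilon_i\leftarrow\frac{\epsilon_i}{1+\alpha^2/\eta_i^2}.\label{eq:tune}
\end{align}
\end{subequations}
For the curve \eqref{eq:band}, the first line is $p=[q_i+\epsilon_i(\underline v_i-y)]^+-[-q_i+\epsilon_i(y-\bar v_i)]^+$. Three features are worth noting.
\begin{enumerate}
\item A bus keeps two variables, $q_i$ and $\epsilon_i$. It needs no information about $n$, $X$, $v^{par}$, the timing or the other buses.
\item The injection always stays in $\dom h_i$, so capacity limits hold at all times.
\item Formally setting $\eta_i=\infty$ gives the \emph{constant-stepsize version}, in which $q_i\leftarrow p$ and $\epsilon_i$ never changes.
\end{enumerate}

\begin{theorem}\label{thm:main}
Consider any network \eqref{eq:plant}, any Volt/Var curves, and any finite positive $\eta_i$ and $\epsilon_i^0$. If Assumption~\ref{as:ops} holds and $\sum_ow_o^2<\infty$, then Algorithm~B gives $q(t)\to q^*$. Moreover, every stepsize converges to a positive limit.
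\end{theorem}

To state a rate, put $\tau_0=0$ and let $\tau_{k+1}$ be the first time by which every bus has completed an operation with $s_o\ge\tau_k$. The intervals between these times are the \emph{rounds}. Throughout,
\[
K=(21\kappa)^{2n+1}.
\]

\begin{theorem}\label{thm:const}
Suppose that Assumption~\ref{as:ops} holds with exact readings, and that all buses run the constant-stepsize version with the same $\epsilon\le1/(64nLK)$. Then for all $k$ and all $t\ge\tau_k$,
\[
\|q(t)-q^*\|^2\le\frac{3K}{L}\big(F(q(0))-F(q^*)\big)\Big(1-\frac{\epsilon\mu}{4}\Big)^k .
\]
\end{theorem}

In contrast with \eqref{eq:old}, neither theorem contains $T_a$ or $T_d$, and both allow them to be infinite. By Lemma~\ref{lem:curves}, Algorithm~B can reproduce the steady state of every local design covered by that lemma, whether or not the design itself is stable.

Theorem~\ref{thm:main} also handles persistent noise. Suppose that the samples used by a bus carry uncorrelated errors of mean zero and variance at most $\sigma^2$, and that its $k$th operation averages $k^2$ samples. The error of that reading has variance at most $\sigma^2/k^2$. Hence $\sum_ow_o^2<\infty$ and $q(t)\to q^*$ almost surely.

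The proofs of both theorems use only that $v=\nabla f(q)$, where $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient on the closure of $\prod_i\dom h_i$. They therefore apply to every composite problem of this kind, and in particular to every symmetric positive definite $X$.

\subsection{Proof of the convergence}

The usual analysis bounds $e_o$ by the length of the path that $q$ travels in the window of $o$. That length cannot be bounded by the sum of the squared moves unless the number of moves is bounded. We bound the displacement directly. The next lemma applies to an arbitrary sequence, along which $F$ need not decrease.

\begin{lemma}\label{lem:disp}
Let $x(0),\dots,x(N)\in\dom F$ and $\alpha(t)=x(t)-x(t-1)$. Whenever $\alpha_j(t)\ne0$, let $\gamma_j(t)\in\nabla_jf(x(t))+\partial h_j(x_j(t))$. Summing over these pairs $(j,t)$, put
\[
Z=\sum_{j,t}\big(|\alpha_j(t)||\gamma_j(t)|+L\alpha_j(t)^2\big).
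\]
Then $L\|x(t)-x(0)\|^2\le KZ$ for all $t\le N$.
\end{lemma}

\begin{proof}
The idea is to find a radius at which every coordinate is either almost optimal at $x(0)$ or expensive to move. We may assume $Z>0$. Put
\[
r_0=4\sqrt{Z/\mu},\qquad \Delta(t)=x(t)-x(0),\qquad u(t)=\nabla f(x(t))-\nabla f(x(0)).
\]
Every step satisfies $\|\alpha(t)\|\le\sqrt{Z/L}\le r_0/4$. Define the convex functions
\[
\phi_j(a)=a\nabla_jf(x(0))+h_j(x_j(0)+a).
\]
Let $p_j$ minimize $\phi_j(a)+La^2/2$, so that $-Lp_j\in\partial\phi_j(p_j)$. Whenever $\alpha_j(t)\neq0$, the number $\xi_j(t)=\gamma_j(t)-u_j(t)$ belongs to $\partial\phi_j(\Delta_j(t))$.

We claim that if $r\ge r_0$ and $\|\Delta(t)\|>r$ for some $t$, then
\begin{equation}\label{eq:claim}
r\le10\kappa\,Y(r),\qquad\text{where } Y(r)=\sum_{j:\,|p_j|<2r}|p_j| .
\end{equation}
Let $T+1$ be the first time at which $\|\Delta\|>r$. Then $\|\Delta(T)\|\ge3r/4$, and for $t\le T$ we have $|\Delta_j(t)|\le r$ and $|u_j(t)|\le Lr$. The function $f(x)-\nabla f(x(0))^Tx$ is $\mu$-strongly convex, has gradient $u(t)$ at $x(t)$, and is minimal at $x(0)$. Therefore
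\begin{equation}\label{eq:breg}
\frac{9\mu r^2}{32}\le\frac\mu2\|\Delta(T)\|^2\le\sum_j\sum_{t\le T}\alpha_j(t)u_j(t).
\end{equation}
We estimate the inner sum for each $j$, omitting the terms with $\alpha_j(t)=0$.

Suppose that $|p_j|\ge2r$. If $p_j\ge2r$, then $\Delta_j(t)<p_j$, and monotonicity of $\partial\phi_j$ gives $\xi_j(t)\le-2Lr$. If $p_j\le-2r$, it gives $\xi_j(t)\ge2Lr$. In both cases $|\gamma_j(t)|\ge Lr\ge|u_j(t)|$. The inner sum is thus at most $\sum_t|\alpha_j(t)||\gamma_j(t)|$.

Suppose that $|p_j|<2r$. Let $c(\cdot)$ be the projection onto $[-Lr,Lr]$. Since $|u_j|\le Lr$, we have $|u_j+c(\xi_j)|\le|u_j+\xi_j|=|\gamma_j|$, and so
\[
\alpha_j(t)u_j(t)\le|\alpha_j(t)||\gamma_j(t)|-\alpha_j(t)\,c(\xi_j(t)).
\]
The derivative $\phi_j'$ exists almost everywhere in $\dom\phi_j$. By monotonicity,
\[
\sum_{t\le T}\alpha_j(t)\,c(\xi_j(t))\ge\sum_{t\le T}\int_{\Delta_j(t-1)}^{\Delta_j(t)}c(\phi_j'(a))\,da=\int_0^{\Delta_j(T)}c(\phi_j'(a))\,da .
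\]
The integrand is at least $-Lr$ everywhere, and at least $-L|p_j|$ for $a>|p_j|$. If $\Delta_j(T)\ge0$, the last integral is therefore at least $-2Lr|p_j|$. The case $\Delta_j(T)<0$ is symmetric and gives the same bound.

Hence the right side of \eqref{eq:breg} is at most $Z+2LrY(r)$. As $Z\le\mu r^2/16$, we obtain $r\le\frac{64}{7}\kappa Y(r)$, which proves \eqref{eq:claim}.

Now order the coordinates so that $|p_1|\le\dots\le|p_n|$, and put $r_k=r_0+10\kappa\sum_{j\le k}|p_j|$. Let $k\ge0$ be the least index such that $k=n$ or $|p_{k+1}|\ge2r_k$. For $l<k$ we have $r_{l+1}\le(1+20\kappa)r_l$, so $r_k\le(21\kappa)^nr_0$. On the other hand, $10\kappa Y(r_k)\le r_k-r_0<r_k$. By the claim, $\|\Delta(t)\|\le r_k$ for all $t$. Finally, $Lr_k^2\le16\kappa(21\kappa)^{2n}Z\le KZ$.
\end{proof}

We next apply the lemma to the algorithm. Let $o$ be an operation of bus $i$, performed with stepsize $\epsilon_o$. There is a number $g_o$ such that
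\begin{equation}\label{eq:g}
g_o\in y_o+\partial h_i(q_i(t_o)),\qquad D_o:=-\alpha_og_o\ge\alpha_o^2/\epsilon_o .
\end{equation}
If the move is not clipped, take $g_o=-\alpha_o/\epsilon_o$, by the optimality condition of \eqref{eq:prox}. If it is clipped to $\eta_i$, the new injection lies strictly between the old one and $p$, so $h_i$ has a subgradient there. Comparison with the subgradient at $p$ gives $g_o\le-\eta_i/\epsilon_o$. Clipping to $-\eta_i$ is symmetric.

It follows that $\gamma_o=g_o+e_o-w_o$ belongs to $v_i(t_o)+\partial h_i(q_i(t_o))$. Put
\[
Z_o=D_o+|\alpha_o||e_o|+|\alpha_o||w_o|+L\alpha_o^2\ \ge\ |\alpha_o||\gamma_o|+L\alpha_o^2 .
\]
For all $s\le t$, Lemma~\ref{lem:disp} and the convexity of $f$ and $h_i$ give, respectively,
\begin{align}
L\|q(t)-q(s)\|^2&\le K\sum_{s<t_o\le t}Z_o,\label{eq:disp}\\
F(q(t))-F(q(s))&\le\sum_{s<t_o\le t}\alpha_o\gamma_o\le\sum_{s<t_o\le t}\big(-D_o+|\alpha_o||e_o|+|\alpha_o||w_o|\big).\label{eq:energy}
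\end{align}
Since $|e_o|\le2L\max_{s_o\le\tau\le t_o}\|q(\tau)-q(s_o)\|$, we also have
\begin{equation}\label{eq:e}
e_o^2\le4LK\sum_{s_o<t_{o'}\le t_o}Z_{o'} .
\end{equation}

Fix a time $N$, and sum over the operations with $t_o\le N$:
\[
D=\sum D_o,\quad S=\sum\alpha_o^2,\quad J=\sum|\alpha_o||e_o|,\quad H=\sum|\alpha_o||w_o|,\quad Z=D+J+H+LS.
\]

\begin{lemma}\label{lem:master}
Let $\Gamma=6nLK$. For both versions of Algorithm~B and every $N$,
\begin{equation}\label{eq:master}
F(q(N))+\tfrac12D\le F(q(0))+\Gamma S+3\sum\epsilon_ow_o^2 .
\end{equation}
If $S$ and $\sum\epsilon_ow_o^2$ stay bounded as $N\to\infty$, then so does $Z$.
\end{lemma}
\begin{proof}
Each time $t_{o'}$ lies in at most one window per bus. Summing \eqref{eq:e} thus gives $\sum e_o^2\le4nLKZ$. By the Cauchy--Schwarz inequality,
\[
J\le\sqrt{4nLKSZ}\le\tfrac14Z+4nLKS .
\]
Substituting for $Z$ yields $J\le\frac13(D+H)+\Gamma S$. By \eqref{eq:g}, $H\le\frac18D+2\sum\epsilon_ow_o^2$. Now \eqref{eq:energy} gives
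\[
F(q(N))-F(q(0))\le-\tfrac23D+\tfrac43H+\Gamma S\le-\tfrac12D+\Gamma S+\tfrac83\sum\epsilon_ow_o^2 .
\]
For the last statement, $F\ge F(q^*)$ bounds $D$, and the estimates above then bound $H$ and $J$.
\end{proof}

We can now prove Theorem~\ref{thm:main}. Theorem~\ref{thm:const} is proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon_o^+$ be the stepsize after operation $o$ of bus $i$. By \eqref{eq:tune}, \eqref{eq:g} and the inequality $a\le\log_2(1+a)$ on $[0,1]$,
\[
D_o\ge\eta_i^2\Big(\frac1{\epsilon_o^+}-\frac1{\epsilon_o}\Big),\qquad
\alpha_o^2\le\eta_i^2\log_2\frac{\epsilon_o}{\epsilon_o^+}.
\]
Let $\beta_i\ge1$ be the factor by which the operations completed by time $N$ have reduced $\epsilon_i$. Both bounds telescope, so $S\le\sum_i\eta_i^2\log_2\beta_i$, and \eqref{eq:master} gives
\begin{equation}\label{eq:beta}
\sum_i\eta_i^2\Big(\frac{\beta_i-1}{2\epsilon_i^0}-\Gamma\log_2\beta_i\Big)\le F(q(0))-F(q^*)+3\max_i\epsilon_i^0\sum_ow_o^2 .
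\end{equation}
Each term on the left is bounded below and tends to $+\infty$ with $\beta_i$. So all $\beta_i$ are bounded uniformly in $N$, and the stepsizes decrease to positive limits.

It follows that $S$ is bounded, and Lemma~\ref{lem:master} gives $\sum_oZ_o<\infty$. By \eqref{eq:disp}, $q(t)$ is a Cauchy sequence. Call its limit $q^\infty$. Along the operations of bus $i$, the numbers $\alpha_o$, $e_o$ and $w_o$ tend to zero. Late moves are not clipped, so $g_o=-\alpha_o/\epsilon_o\to0$, and hence $\gamma_o\to0$. The graph of $\partial h_i$ is closed, so $0\in\nabla_if(q^\infty)+\partial h_i(q_i^\infty)$. This holds for every $i$, and therefore $q^\infty=q^*$.
\end{proof}

The constant $\Gamma$ appears only in the analysis, and a milder schedule admits a smaller one. Suppose that readings are exact and all windows have length at most $T$. Then $\sum e_o^2\le T\sum_{t\le N}\|v(t)-v(t-1)\|^2\le TL^2S$. So \eqref{eq:master} and \eqref{eq:beta} hold with $\Gamma=L\sqrt T$, although no bus knows $L$ or $T$.

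\section{Case study: a worst-case feeder}\label{sec:case}

We now show that the exponential in Theorem~\ref{thm:const} cannot be avoided. Consider set-point control with a constant stepsize, exact readings and confirmation:
\begin{equation}\label{eq:setpoint}
\alpha_o=-\epsilon\big(v_i(s_o)-v_i^c\big).
\end{equation}
This is the constant-stepsize version of Algorithm~B with linear $h_i$. It is also Algorithm~1 of \cite{QLD} with $\underline v=\bar v$, run with confirmation.

For $m\ge1$, the feeder $\mathcal F_m$ has a trunk that runs from the substation through buses $b_0,b_1,\dots,b_m$, with lines of weight $1$. The following leaves are attached to it.
\begin{itemize}
\item Each of $b_1,\dots,b_m$ has $144$ \emph{short} leaves, on lines of weight $1$.
\item Each of $b_0,\dots,b_{m-1}$ has $144$ \emph{long} leaves, on lines of weight $6$.
\item Each $b_k$ has one \emph{anchor} leaf, on a line of weight $3$ if $k<m$ and of weight $1$ if $k=m$.
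\end{itemize}
There are $n=290m+2$ buses besides the substation.

\begin{theorem}\label{thm:lower}
For every $\epsilon>24\cdot2^{-m}$ there are a periodic schedule satisfying Assumption~\ref{as:ops} and an initial injection for which \eqref{eq:setpoint} produces unbounded voltages on $\mathcal F_m$.

Consequently, let $\epsilon^*(n)$ be the supremum of the numbers $\bar\epsilon$ such that \eqref{eq:setpoint} converges for all $\epsilon\le\bar\epsilon$, all schedules, all initial injections, and all radial $n$-bus feeders with weights in $[1,6]$. For $n\ge292$,
\[
(384n^3)^{-(2n+2)}\ \le\ \epsilon^*(n)\ \le\ 24\cdot2^{-\lfloor(n-2)/290\rfloor}.
\]
\end{theorem}

For the proof, let $z=q-q^*$ and measure voltages from their set-points, so that $v=Xz$. The first step shows that the other buses can change the voltage at $b_m$ by a fixed amount while doing almost no work. Each section of the trunk acts as a ratchet that turns many small oscillations into one large motion.

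\begin{lemma}\label{lem:path}
On $\mathcal F_m$ there is a piecewise linear path of injections $z$ along which $z_{b_m}$ is constant, $v_{b_m}$ has net change $1$, and $\sum_i\int|v_i|\,|dz_i|=2^{-m}$.
\end{lemma}

\begin{proof}
Since $X^{-1}$ is the Laplacian, we may treat the feeder as a resistor network grounded at the substation. Call a bus \emph{free} while its injection is constant. Call a leaf \emph{held} while its injection is adjusted to keep its voltage constant. A free leaf follows the voltage changes of its parent and draws no additional flow. A held leaf on a line of weight $x$ draws the additional flow $\Delta v/x$ when the voltage of its parent changes by $\Delta v$. The buses $b_1,\dots,b_m$, and all leaves that are not held, will be free.

Let $\mathcal T_k$ be the part of the feeder downstream of $b_k$, without the short leaves of $b_k$. Put $a_k=24^{k-m}$ and $N_k=288^{m-k}$. We let $v_{b_k}$ perform $N_k$ \emph{strokes}, where stroke $l$ is any piecewise linear motion with net change $(-1)^{l-1}a_k$. During each stroke, a fixed set of leaves of $\mathcal T_k$ is held. By linearity, the net voltage changes in $\mathcal T_k$ over a stroke depend only on the net change of $v_{b_k}$. We choose the held sets, by downward induction on $k$, so that:
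\begin{enumerate}
\item[(a)] the flow from $b_k$ into $\mathcal T_k$ always changes by the same amount as $v_{b_k}$;
\item[(b)] each leaf of $\mathcal T_k$ has the same voltage whenever it is held;
\item[(c)] the net change of $v_{b_m}$ over all strokes is $1$.
\end{enumerate}
For $k=m$ there is one stroke, and we hold the anchor.

Assume that the sets have been chosen for some $k\ge1$, and let $v_{b_{k-1}}$ change by $\Delta v$. If no short leaf of $b_k$ is held, then by (a) the voltage $v_{b_k}$ changes by $\Delta v/2$, and the flow on the line $(b_{k-1},b_k)$ changes by $\Delta v/2$. If exactly one is held, these changes are $\Delta v/3$ and $2\Delta v/3$. We always hold the anchor of $b_{k-1}$, and in the first case we also hold one long leaf of $b_{k-1}$. Since $\frac12+\frac16+\frac13=\frac23+\frac13=1$, property (a) holds for $k-1$.

Write $a=a_{k-1}$. To produce an upward stroke of $b_k$, keep its set in $\mathcal T_k$ held, and for $j=1,\dots,144$ do the following:
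\begin{quote}
raise $v_{b_{k-1}}$ by $a$, holding long leaf $j$ of $b_{k-1}$;\\
then lower $v_{b_{k-1}}$ by $a$, holding short leaf $j$ of $b_k$.
\end{quote}
The net change of $v_{b_k}$ is $144(a/2-a/3)=a_k$. To produce a downward stroke, keep its set in $\mathcal T_k$ held, and for $j=144,\dots,1$ do the following:
\begin{quote}
raise $v_{b_{k-1}}$ by $a$, holding short leaf $j$ of $b_k$;\\
then lower $v_{b_{k-1}}$ by $a$, holding long leaf $j$ of $b_{k-1}$.
\end{quote}
This gives $288N_k=N_{k-1}$ alternating strokes of $b_{k-1}$. Property (c), and property (b) inside $\mathcal T_k$, are inherited.

To check (b) for the new leaves, measure trunk voltages from their initial values. While long leaf $j$ is held, its parent goes from $0$ to $a$ during an upward stroke of $b_k$, and from $a$ to $0$ during a downward one. While short leaf $j$ is held, its parent goes from $(j+2)a/6$ to $ja/6$ during an upward stroke, and back during a downward one. The two kinds of stroke alternate. So each hold of a leaf begins with its parent at the level where the previous hold ended, which proves (b).

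For $k=0$, drive $v_{b_0}$ linearly back and forth between $0$ and $a_0$ by means of the injection at $b_0$. The initial voltages can be chosen freely because $X$ is invertible. By (b), we can choose them so that every held leaf has voltage zero. Then only $b_0$ contributes to $\sum_i\int|v_i||dz_i|$. By (a) and the unit line to the substation, $dz_{b_0}=2\,dv_{b_0}$. Each stroke thus contributes $a_0^2$, and the total is $N_0a_0^2=(288/576)^m=2^{-m}$.
\end{proof}

This path is not a trajectory of the controller, because $b_0$ moves away from its set-point half of the time. The second step shows that the path nevertheless forces the existence of a trajectory that gains energy. Let $\one_i$ be the $i$th unit vector, $\|z\|_X^2=z^TXz$, and $R_i=I-\epsilon\one_i\one_i^TX$. The matrix $R_i$ describes one operation of bus $i$ during which no other bus moves. It is self-adjoint for the inner product given by $X$.

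\begin{lemma}\label{lem:dual}
Let $0<\epsilon X_{ii}<1$ for all $i$. Suppose that along some piecewise linear path, $z_j$ is constant, $v_j$ has net change $1$, and $W=\sum_i\int|v_i||dz_i|<\epsilon/24$. Then some finite product $P$ of the matrices $R_i$, $i\ne j$, satisfies
$\|P-\epsilon\one_j\one_j^TX\|_X>1$.
\end{lemma}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\epsilon>2/L$, simultaneous operations already diverge. So let $\epsilon\le2/L$. The indicator vector of the short leaves of $b_m$ shows that $L\ge144(m+1)$, while $X_{ii}\le m+6$. Hence $\epsilon X_{ii}<1$. Lemmas~\ref{lem:path} and~\ref{lem:dual}, with $j=b_m$, give a matrix $G=P-\epsilon\one_j\one_j^TX$ with $\|G\|_X>1$.

This matrix is realized by a finite schedule. Bus $j$ takes a reading, the other buses perform the operations in $P$ one after another, and then the command of bus $j$ takes effect. The adjoint $G^\dagger$ is realized in the same way, with the factors of $P$ in reverse order. The sweep $R=R_n\cdots R_1$ and its adjoint are also realizable, and $R$ is invertible.

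Let $\rho>1$ be the largest eigenvalue of $G^\dagger G$, and choose $z\neq0$ so that $Rz$ is a corresponding eigenvector. The self-adjoint matrix $\Lambda=R^\dagger(G^\dagger G)^kR$ satisfies $z^TX\Lambda z=\rho^k\|Rz\|_X^2$, which exceeds $\|z\|_X^2$ for large $k$. Then $\Lambda$ has an eigenvalue greater than one. Its schedule involves every bus. Repeating it, from an eigenvector for that eigenvalue, gives unbounded voltages.

The upper bound on $\epsilon^*(n)$ follows by joining any spare buses directly to the substation. For the lower bound, weights in $[1,6]$ give $L\le\operatorname{tr}X\le6n^2$, and Gershgorin's theorem for $X^{-1}$ gives $\mu\ge1/(2n)$. Thus $64nLK\le384n^3(252n^3)^{2n+1}$, and Theorem~\ref{thm:const} applies.
\end{proof}

A voltage range of positive width does not prevent this instability. For Algorithm~1 of \cite{QLD} with confirmation, and for the constant-stepsize version with the curve \eqref{eq:band}, each move differs from \eqref{eq:setpoint} by at most $\epsilon M_i$. The map over one period is then a bounded perturbation of the unstable linear one, and it still diverges from a large enough multiple of the unstable eigenvector. Algorithm~A escapes because its moves are limited, and Algorithm~B because its stepsizes respond to the motion.

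\section{Conclusion}\label{sec:concl}

In the linearized model with fixed loads, local Volt/Var control does not need bounds on delays or update intervals. It is enough for each bus to confirm its own commands on its own meter. One self-tuning law then reaches the equilibrium of any nonincreasing Volt/Var curves without knowledge of the network. With exact readings a constant stepsize can do the same, but in the worst case it has to be exponentially small in the number of buses.

Several questions remain. The two bounds on $\epsilon^*(n)$ differ by a factor of order $\log n$ in the exponent. The constant $290$ has not been optimized, so the construction says little about small feeders. We have not proved a convergence rate for the self-tuning law. Finally, the proofs need the voltage to be the gradient of a fixed function, so time-varying loads and the lossy AC model are not covered.

\appendix

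\subsection{Proof for Theorem~\ref{thm:const}}

\begin{proof}
Here $g_o=-\alpha_o/\epsilon$, so $D_o=\epsilon g_o^2$ and $S=\epsilon D$. Since $\epsilon\Gamma<1/4$, inequality \eqref{eq:master} bounds $D$ and hence $S$. By Lemma~\ref{lem:master}, $\sum_oZ_o<\infty$.

Let $D_k$, $J_k$ and $Z_k$ denote the sums over the operations with $t_o>\tau_k$, and put $Z_{-1}=Z_0$ and $E_k=F(q(\tau_k))-F(q^*)$. For $k\ge1$, every bus has completed by time $\tau_k$ an operation with $s_o\ge\tau_{k-1}$, so all its later operations also have $s_o\ge\tau_{k-1}$. Summing \eqref{eq:e} over $t_o>\tau_k$ therefore gives, for every $k\ge0$,
\[
J_k\le\sqrt{\epsilon D_k\cdot4nLKZ_{k-1}}\le\tfrac14\sqrt{D_kZ_{k-1}}\le\tfrac14D_k+\tfrac1{16}Z_{k-1}.
\]
By \eqref{eq:energy}, $D_k\le E_k+J_k$, so $D_k\le\frac43E_k+\frac1{12}Z_{k-1}$. Hence
\begin{equation}\label{eq:rec}
Z_k=(1+\epsilon L)D_k+J_k\le\tfrac32D_k+\tfrac1{16}Z_{k-1}\le2E_k+\tfrac14Z_{k-1}.
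\end{equation}
In particular, $Z_0\le3E_0$.

Now let $k\ge1$ and $\delta=Z_{k-1}-Z_k$. Let $o(i)$ be the last operation of bus $i$ completed by time $\tau_k$. It has $s_{o(i)}\ge\tau_{k-1}$. By \eqref{eq:g}, the vector $\zeta$ with entries
\[
\zeta_i=g_{o(i)}+v_i(\tau_k)-y_{o(i)}
\]
is a subgradient of $F$ at $q(\tau_k)$. We have $\sum_ig_{o(i)}^2\le\delta/\epsilon$. Applying \eqref{eq:disp} from time $\tau_{k-1}$ gives $(v_i(\tau_k)-y_{o(i)})^2\le4LK\delta$. By strong convexity,
\[
E_k\le\frac{\|\zeta\|^2}{2\mu}\le\frac{2\delta/\epsilon+8nLK\delta}{2\mu}\le\frac{17\,\delta}{16\,\epsilon\mu}.
\]
With $c=17/(8\epsilon\mu)$, inequality \eqref{eq:rec} becomes $(1+c)Z_k\le(c+\frac14)Z_{k-1}$. Since $1+c\le3/(\epsilon\mu)$, we get $Z_k\le(1-\epsilon\mu/4)Z_{k-1}$.

Thus $E_k\to0$ and $q(\tau_k)\to q^*$. For $t\ge\tau_k$, apply \eqref{eq:disp} between $t$ and $\tau_l$, and let $l\to\infty$. This gives $L\|q(t)-q^*\|^2\le KZ_k\le3KE_0(1-\epsilon\mu/4)^k$.
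\end{proof}

\subsection{Proof for Lemma~\ref{lem:dual}}

In \cite{KKM1,KKM2}, displacement bounds are derived from smooth functions whose gradients are tangent to given subspaces. We argue in the opposite direction and construct such a function from a displacement bound. The construction combines a supremum over products, as in \cite{RS}, with the Moreau envelope. We use the following standard fact \cite[Ch.~12]{BC}. If $V$ is a finite convex function on a Euclidean space and $\lambda>0$, then $\min_x\{V(x)+\lambda\|z-x\|^2\}$ is a differentiable convex function of $z$ with a $2\lambda$-Lipschitz gradient.

\begin{proof}
All norms and adjoints refer to the inner product given by $X$. Each $R_i$ is a contraction. Write $\ell(z)=(Xz)_j$, and let $P$ range over the finite products of the $R_i$ with $i\ne j$, including $I$. Suppose that the conclusion fails. Expanding $\|Pz-\epsilon\ell(z)\one_j\|^2\le\|z\|^2$ gives
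\[
-2\epsilon\,\ell(z)\,\ell(Pz)\le\|z\|^2-\|Pz\|^2\qquad\text{for all $P$ and $z$.}
\]
The vector $z_0=X^{-1}\one_j$ has $\ell(z_0)=1$ and is fixed by $P$ and $P^\dagger$. Adding a multiple of $z_0$ to $z$ therefore changes neither the right side nor $\ell(Pz)-\ell(z)$. Choosing the multiple so that $\ell(Pz)=-\ell(z)$, we obtain
\begin{equation}\label{eq:passive}
\frac\epsilon2\big(\ell(Pz)-\ell(z)\big)^2\le\|z\|^2-\|Pz\|^2\qquad\text{for all $P$ and $z$.}
\end{equation}

Put $\lambda=2/\epsilon$, $V_0(z)=\ell(z)+\lambda\|z\|^2$ and $V(z)=\sup_PV_0(Pz)$. With $d=\ell(Pz)-\ell(z)$, inequality \eqref{eq:passive} gives $V_0(Pz)-V_0(z)\le d-d^2\le\frac14$. Hence $V_0\le V\le V_0+\frac14$. The function $V$ is convex, and $V(R_iz)\le V(z)$ for $i\ne j$.

Let $U(z)=\min_x\{V(x)+\lambda\|z-x\|^2\}$, and define $U_0$ from $V_0$ in the same way. Then
\begin{equation}\label{eq:U}
U_0\le U\le U_0+\tfrac14,\qquad U_0(z)=\tfrac12\ell(z)+\tfrac\lambda2\|z\|^2+\text{const}.
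\end{equation}

Fix $i\ne j$. Replacing $x$ by $R_ix$ in the minimum shows that $U(R_iz)\le U(z)$. The iterates $R_i^kz$ converge to $\Pi_iz=z-(v_i/X_{ii})\one_i$, where $v=Xz$. Hence $U(\Pi_iz)\le U(z)$. The map $\Pi_i$ is constant on the line $z+\R\one_i$, so $\Pi_iz$ minimizes $U$ on this line, and $\partial U/\partial z_i$ vanishes there. By the Lipschitz bound on the gradient,
\[
\Big|\frac{\partial U}{\partial z_i}(z)\Big|\le2\lambda\,\|z-\Pi_iz\|\,\|\one_i\|=2\lambda|v_i| .
\]

Along the given path $z_j$ is constant, so $U$ changes by at most $2\lambda W$. By \eqref{eq:U}, $U_0$ increases by at most $2\lambda W+\frac14$. On the other hand, $\ell$ increases by $1$, and $\frac12\|z\|^2$ changes by at most $W$ because its differential is $v^Tdz$. So $U_0$ increases by at least $\frac12-\lambda W$. Therefore $\frac14\le3\lambda W=6W/\epsilon$, which contradicts $W<\epsilon/24$.
\end{proof}

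\end{document}
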